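# A Converse to Polyak's Convexity Principle for Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a $C^\infty$ control-affine system on a fixed time interval with controls in $L_p$, $1<p\le2$, it is proved that the endpoint mapping takes all balls near a given control to convex sets if and only if the linearization along this control is controllable within the affine hull of the nearby endpoints. No assumptions on Lie brackets or singular controls are made. The proof rests on a result for balls of any size: if the balls centered at a singular control have convex images for an interval of radii, then each of them contains a singular control leading to the boundary of its image. An example shows that convexity of the images of balls with one fixed center does not suffice for controllability.

## 1. INTRODUCTION

Does the convexity of the reachable sets of a nonlinear control system force its linearization to be controllable? We study this question for the system

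$$\dot x=f(t,x)+G(t,x)u(t),\qquad x(0)=x_0,\qquad t\in[0,T], \tag{1.1}$$

with states in $\mathbb R^n$ and controls in $\mathbb U:=L_p([0,T];\mathbb R^m)$, where $\mathbb R^m$ has the Euclidean norm.

**Assumption 1.1.** The exponent satisfies $1<p\le2$, and the vector $f$ and the matrix $G$ are of class $C^\infty$. For $u$ in any bounded subset of $\mathbb U$, the trajectories $x_u$ exist on $[0,T]$ and are uniformly bounded.

Let $B$ be the closed unit ball of $\mathbb U$. The endpoint mapping and the reachable sets are

$$F(u):=x_u(T),\qquad S_r(u):=F(u+rB).$$

The linearization of (1.1) along $x_u$ is controllable exactly when $F'(u)$ is surjective. Otherwise $F'(u)^*\zeta=0$ for some $\zeta\ne0$, and we call the control $u$ and the pair $(u,\zeta)$ *singular*.

Polyak's convexity principle [15] says that a smooth mapping of a Hilbert space takes small balls to convex sets wherever its derivative is surjective. He applied it to reachable sets for $p=2$ in [16]. Ledyaev [12] derived the principle from tangential criteria for convexity, and treated multifunctions $F+K$ with a convex cone $K$, as well as $\ell_p$ balls with $1<p\le2$. He also showed by an example that surjectivity cannot simply be omitted [12, Remark 4.1].

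For general mappings, however, surjectivity is not necessary. The mapping

$$(x_1,x_2,x_3)\mapsto(x_1,\;x_2^2-x_3^2) \tag{1.2}$$

is singular on a whole line, yet it takes every Euclidean ball to a convex set (see Remark 5.2). Our main result shows that an endpoint mapping cannot behave in this way.

**Theorem 1.1.** *Let Assumption* 1.1 *hold and let $\bar u\in\mathbb U$. Then the following statements are equivalent:*

(i) *for all $u$ near $\bar u$*
$$F(u)\in F(\bar u)+F'(\bar u)\mathbb U; \tag{1.3}$$

(ii) *there is $\varepsilon>0$ such that $F$ takes every closed ball contained in $\bar u+\varepsilon B$ to a convex set;*

(iii) *for some $r>0$ the extended reachable set*
$$\widehat S_r(\bar u):=\bigl\{(F(u),e):\ u\in\bar u+rB,\ e\ge\|u-\bar u\|^2\bigr\}$$
*is convex.*

*If $f$ and $G$ are real analytic, these statements are also equivalent to the following one:*

(iv) *for each $u$ near $\bar u$ there is $r(u)>0$ such that $S_r(u)$ is convex for $0<r<r(u)$.*

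If the sets $S_r(\bar u)$ have nonempty interior, then (i) is precisely the controllability of the linearization. At an equilibrium of an autonomous system this is the Kalman rank condition. In general, (i) means controllability within the affine hull of the nearby endpoints.

The set in (iii) is the image of a ball under a multifunction of the form studied in [12], with $K=\{0\}\times[0,\infty)$. Its convexity means that the minimum-energy function is convex on $S_r(\bar u)$.

The implications starting from (i) are Polyak's principle, and the new part of the theorem consists of the reverse implications. They are derived from the following result, in which the balls need not be small.

**Theorem 1.2.** *Let Assumption* 1.1 *hold, let $(\bar u,\bar\zeta)$ be a singular pair, and let $S_r(\bar u)$ be convex for all $r\in(r_1,r_2)$, where $0\le r_1<r_2$. Then for every $r\in(r_1,r_2)$ there is a singular pair $(u_r,\zeta_r)$ such that*

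$$u_r\in\bar u+rB,\qquad \langle\zeta_r,F(u_r)\rangle=\max_{u\in\bar u+rB}\langle\zeta_r,F(u)\rangle. \tag{1.4}$$

*If $r_1=0$, these pairs can be chosen so that $\zeta_r\to\bar\zeta$ as $r\to0$.*

Thus, if reachable sets are convex for an interval of radii, and no singular control in one of these balls leads to the boundary of its image, then the linearization at the center is controllable. This gives a necessary condition in the problem of global images raised by Lebourg and quoted in [12].

One cannot replace (ii) by the convexity of the concentric sets $S_r(\bar u)$ alone. In Section 5 we give a $C^\infty$ system with $p=2$ for which $\bar u$ is singular and every $S_r(\bar u)$ is a solid ellipse. We do not decide whether such an example can be analytic for $1<p\le2$, or whether (iv) implies (i) without analyticity.

The earlier work is mostly concerned with sufficient conditions. Polyak's principle was extended to spaces with modulus of convexity of power type 2 in [3, 18], and to quasilinear systems in [13]. Vakhrameev [19] studied convexity under a constant rank assumption, and Colombo and Nguyen [6] considered pointwise bounds on the control. Gusev [11] described the controls leading to the boundary under $L_p$ constraints. Reißig [17] obtained a necessary and sufficient condition for images under diffeomorphisms, where the derivative is invertible from the outset.

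One idea used below is familiar from sub-Riemannian geometry. There, covectors which generate the trivial extremal serve to show that the cut locus accumulates at the center (see [1]). We combine this idea with a fixed point argument, which allows an arbitrary drift and arbitrary singular controls.

Section 2 collects the facts we need. Theorem 1.2 is proved in Section 3 and Theorem 1.1 in Section 4. Section 5 contains the examples.

## 2. NOTATION AND AUXILIARY RESULTS

Let $q:=p/(p-1)\ge2$. The norms of $\mathbb U$ and of its dual $L_q$ are denoted by $\|\cdot\|$ and $\|\cdot\|_q$, and Euclidean norms by $|\cdot|$. In the weak topology, closed balls of $\mathbb U$ are compact and metrizable. Since $\mathbb U$ embeds isometrically in a scalar $L_p$ space, we have [2]

$$\Bigl\|\frac{u+v}2\Bigr\|^2\le\frac{\|u\|^2+\|v\|^2}2-\frac{p-1}4\|u-v\|^2. \tag{2.1}$$

We use three standard properties of the endpoint mapping.

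(a) The mapping $F$ is of class $C^\infty$, and it is real analytic if $f$ and $G$ are. This follows from the implicit function theorem for the integral form of (1.1), which is affine in $u$.

(b) If $\psi$ solves the adjoint equation

$$\dot\psi=-\bigl[\partial_x\bigl(f(t,x)+G(t,x)u(t)\bigr)\bigr]^*\psi,\qquad x=x_u(t), \tag{2.2}$$

and $\psi(T)=\zeta$, then $(F'(u)^*\zeta)(t)=G(t,x_u(t))^*\psi(t)$.

(c) If $u_j\to u$ weakly, then the trajectories and the fundamental matrices of (2.2) converge uniformly. Indeed, they are equicontinuous by Hölder's inequality, and one can pass to the limit in the integral equations. Hence $F(u_j)\to F(u)$ and $F'(u_j)^*\to F'(u)^*$ in norm. In particular, $S_r(u)$ is compact and $\widehat S_r(u)$ is closed.

**Lemma 2.1.** *Let $u$ maximize $\langle\zeta,F(\cdot)\rangle$ on $\bar u+rB$, and put $\mu:=\|F'(u)^*\zeta\|_q$. Then*

$$\langle F'(u)^*\zeta,u-\bar u\rangle=r\mu. \tag{2.3}$$

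*If $\mu>0$, then, with $x=x_u$ and $\psi$ as in* (b),

$$u=\bar u+rJ\bigl(\mu^{-1}G(t,x)^*\psi\bigr),\qquad J(w):=|w|^{q-2}w. \tag{2.4}$$

*For fixed $\bar u$, $r$, and $\mu>0$, a solution $(x,\psi)$ of the differential equations* (1.1), (2.2) *with the control* (2.4) *is determined by its value at any one time.*

**Proof.** By the first-order condition, $u-\bar u$ maximizes the linear functional $F'(u)^*\zeta$ on $rB$. This gives (2.3), and (2.4) is the case of equality in Hölder's inequality. Since $q\ge2$, the mapping $J$ is locally Lipschitz. So the equations for $(x,\psi)$ are locally Lipschitz with an integrable constant $C(1+|\bar u(t)|)$, and Gronwall's lemma applies. $\square$

We also need the following classical theorems. Acyclicity refers to Čech homology with rational coefficients. Nonempty compact convex subsets of $\mathbb R^n$ are acyclic.

*Danskin's theorem* [7]. Let $X$ be a compact metric space and $\Omega\subset\mathbb R^k$ an open set. If $g(y,v)$ and $\nabla_yg(y,v)$ are continuous on $\Omega\times X$, then the derivative of $\min_vg(\cdot,v)$ at $y$ in a direction $h$ is the minimum of $\langle\nabla_yg(y,v),h\rangle$ over the minimizers $v$.

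*The Vietoris–Begle theorem* [4]. A compact metric space is acyclic if it can be mapped continuously onto an acyclic compact metric space with acyclic fibers.

*The Eilenberg–Montgomery theorem* [10]. A multifunction from a compact metric absolute retract to itself has a fixed point if its graph is closed and its values are nonempty and acyclic. By [9], this applies to closed balls of $\mathbb U$ with the weak topology.

*The Lyusternik–Graves theorem* [8]. Let a $C^1$ mapping $F$ into an affine space $E$ have a surjective derivative at $\bar u$. Then there is $C$ such that for $w$ near $\bar u$ and $x\in E$ near $F(\bar u)$, the equation $F(u)=x$ has a solution with $\|u-w\|\le C|x-F(w)|$.

## 3. PROOF OF THEOREM 1.2

Write $B_r:=\bar u+rB$ and $S_r:=S_r(\bar u)$. Balls are equipped with the weak topology.

For $z\in\mathbb R^n$ and $r\in(r_1,r_2)$, let $\pi_r(z)$ be the closest point to $z$ in the convex set $S_r$. Define

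$$W(z,r):=\{u\in B_r:\ F(u)=\pi_r(z)\},$$

$$M(z,r):=\bigl\{\|F'(u)^*(z-\pi_r(z))\|_q:\ u\in W(z,r)\bigr\}.$$

By convexity, the proximal normal $\zeta=z-\pi_r(z)$ supports $S_r$, so every $u\in W(z,r)$ maximizes $\langle\zeta,F(\cdot)\rangle$ on $B_r$. By (c), the point $\pi_r(z)$ depends continuously on $(z,r)$, and $W$ and $M$ are upper semicontinuous with nonempty compact values.

Two controls can have the same endpoint and the same terminal covector but different multipliers $\mu$. The next lemma deals with this difficulty. Its proof is akin to the propagation of singularities of semiconcave functions [5].

**Lemma 3.1.** *For all $r\in(r_1,r_2)$ outside a countable set, $M(z,r)$ is an interval, possibly a point, for every $z\in\mathbb R^n$.*

**Proof.** Consider the function

$$\rho(z,r):=\min_{v\in B}\tfrac12|z-F(\bar u+rv)|^2.$$

By Danskin's theorem, $\nabla_z\rho(z,r)=z-\pi_r(z)$, which is continuous in $(z,r)$. By the same theorem and (2.3), the left and right derivatives in $r$ are

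$$\partial_r^-\rho=-\min M(z,r),\qquad \partial_r^+\rho=-\max M(z,r). \tag{3.1}$$

Fix a rational number $c$ and an open box $Z\times I\subset\mathbb R^n\times(r_1,r_2)$ with rational vertices such that $c\notin M(z,r)$ throughout the box. Put

$$k(z,r):=\rho(z,r)+cr.$$

At a local minimum of $k(z,\cdot)$, relations (3.1) would give $M(z,r)=\{c\}$. So for $z\in Z$ there are no local minima in $I$. The same relations show that $r\in I$ is a local maximum if and only if

$$\min M(z,r)<c<\max M(z,r). \tag{3.2}$$

In this case there is $\delta>0$ such that

$$k(z,r)-k(z,r')\ge\delta|r-r'|\qquad\text{for $r'$ near $r$}. \tag{3.3}$$

Since there are no local minima, such an $r$ is the unique maximizer of $k(z,\cdot)$ on $I$. Denote it by $\gamma(z)$ when it exists. Under a small change of $z$, a strict local maximum gives rise to a nearby local maximum. Hence the domain of $\gamma$ is open and $\gamma$ is continuous.

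Fix $z$ in this domain, let $z'\to z$, and put $r=\gamma(z)$, $r'=\gamma(z')$. Using (3.3) and $k(z',r')\ge k(z',r)$, we get

$$\delta|r-r'|\le\bigl[k(z,r)-k(z',r)\bigr]-\bigl[k(z,r')-k(z',r')\bigr]=o(|z-z'|).$$

The last equality holds because $\nabla_zk$ is jointly continuous and $r'\to r$. Thus $\gamma$ has zero derivative everywhere. It is therefore locally constant and takes at most countably many values.

Finally, suppose that the compact set $M(z,r)$ is not an interval. Choose a rational $c\notin M(z,r)$ satisfying (3.2). By upper semicontinuity, $(z,r)$ lies in a box of the kind considered above, and $r=\gamma(z)$. There are only countably many choices of $c$ and of the box, which proves the lemma. $\square$

We turn to the theorem. Let $\bar\psi$ solve (2.2) for the control $\bar u$, with $\bar\psi(T)=\bar\zeta$. Since the pair $(\bar u,\bar\zeta)$ is singular,

$$G(t,x_{\bar u}(t))^*\bar\psi(t)\equiv0. \tag{3.4}$$

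For any control $v$, solve (2.2) along $x_v$ with the *initial* value $\psi(0)=\bar\psi(0)$, and put $\Lambda(v):=\psi(T)$. Then $\Lambda$ is weakly continuous on balls, never vanishes, and satisfies $\Lambda(\bar u)=\bar\zeta$. We will obtain (1.4) with

$$\zeta_r=\Lambda(v_r)\qquad\text{for some }v_r\in B_r. \tag{3.5}$$

This also gives the last assertion of the theorem.

First let $r$ lie outside the exceptional set of Lemma 3.1. For $v\in B_r$, let $\Phi(v)$ be the set of maximizers of $\langle\Lambda(v),F(\cdot)\rangle$ on $B_r$. The multifunction $\Phi$ has nonempty values and a closed graph. If the required pair does not exist, then

$$F'(u)^*\Lambda(v)\ne0\qquad\text{for all }v\in B_r,\ u\in\Phi(v). \tag{3.6}$$

We claim that in this case every $\Phi(v)$ is acyclic. Put $\zeta=\Lambda(v)$. The mapping $F$ takes $\Phi(v)$ onto the face of $S_r$ with normal $\zeta$, which is compact and convex. The fiber over a point $x$ of this face is $W(x+\zeta,r)$.

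On this fiber the function $\mu(u)=\|F'(u)^*\zeta\|_q$ is continuous, and it is positive by (3.6). It is also injective: by Lemma 2.1, the number $\mu$ and the terminal values $(x,\zeta)$ determine the control. So the fiber is homeomorphic to the interval $M(x+\zeta,r)$. The claim follows from the Vietoris–Begle theorem.

By the Eilenberg–Montgomery theorem, there is $u\in\Phi(u)$. Let $\psi$ be its adjoint solution with $\psi(T)=\Lambda(u)$, so that $\psi(0)=\bar\psi(0)$. The pair $(x_u,\psi)$ solves (1.1), (2.2), (2.4) with some $\mu>0$. By (3.4), the pair $(x_{\bar u},\bar\psi)$ solves the same equations, and it has the same initial values. The two pairs therefore coincide. Hence $F'(u)^*\Lambda(u)=0$, which contradicts (3.6).

For an arbitrary $r\in(r_1,r_2)$, choose nonexceptional radii $s_j\uparrow r$. Along a subsequence, $u_{s_j}$ and $v_{s_j}$ converge weakly to some $u_r,v_r\in B_r$. By (c), the pair $(u_r,\Lambda(v_r))$ is singular. The maximum inequality passes to the limit for every competitor in the open ball, and so it holds on $B_r$. This completes the proof of Theorem 1.2. $\square$

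**Corollary 3.1.** *Under Assumption* 1.1, *let $(\bar u,\bar\zeta)$ be a singular pair and let $S_r(\bar u)$ be convex for all small $r>0$. Then the second derivative of $\langle\bar\zeta,F(\cdot)\rangle$ vanishes at $\bar u$.*

**Proof.** Put $\varphi_r:=\langle\zeta_r,F(\cdot)\rangle$. The point $u_r$ is both a critical point of $\varphi_r$ and a maximizer on $B_r$. Hence $\varphi_r''(u_r)[v,v]\le0$ whenever $u_r+\tau v\in B_r$ for small $\tau>0$.

Since the norm of $\mathbb U$ is differentiable away from zero, these directions include an open half-space. The quadratic form is even and continuous, so it is nonpositive on all of $\mathbb U$. Letting $r\to0$, we obtain $\langle\bar\zeta,F''(\bar u)[v,v]\rangle\le0$ for all $v$. The same argument applies to $-\bar\zeta$. $\square$

## 4. PROOF OF THEOREM 1.1

Put $N:=\ker F'(\bar u)^*\subset\mathbb R^n$. Statement (i) says that $\langle\zeta,F(\cdot)\rangle$ is constant near $\bar u$ for every $\zeta\in N$.

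**(i) $\Rightarrow$ (ii), (iii).** We recall Polyak's midpoint argument (see [15, 3, 18]). By (1.3), near $\bar u$ the mapping $F$ takes values in an affine space, relative to which $F'(\bar u)$ is surjective.

Let $\varepsilon$ be small and let $u_1,u_2\in c+rB\subset\bar u+\varepsilon B$. Put $w=(u_1+u_2)/2$ and $\Delta=\|u_1-u_2\|\le2r$. The point $x=(F(u_1)+F(u_2))/2$ differs from $F(w)$ by $O(\Delta^2)$. By the Lyusternik–Graves theorem, $x=F(u)$ for some $u$ with $\|u-w\|\le C\Delta^2$. Then (2.1) gives

$$\|u-c\|^2\le\frac{\|u_1-c\|^2+\|u_2-c\|^2}2-\Bigl(\frac{p-1}4-2Cr-4C^2r^2\Bigr)\Delta^2.$$

The expression in parentheses is positive for small $\varepsilon$. So the closed set $\widehat S_r(c)$ is convex, and so is its projection $S_r(c)$.

**(ii) $\Rightarrow$ (iv).** This is obvious, with or without analyticity.

**(iii) $\Rightarrow$ (i).** For $s\le r$, the set $S_s(\bar u)$ is the section of $\widehat S_r(\bar u)$ at $e=s^2$, and so it is convex. Fix $\bar\zeta\in N\setminus\{0\}$, and for $0<s<r$ take the pairs $(u_s,\zeta_s)$ from Theorem 1.2. By (iii), the nondecreasing function

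$$h(e):=\max\bigl\{\langle\zeta_s,F(u)\rangle:\ \|u-\bar u\|^2\le e\bigr\}$$

is concave on $[0,r^2]$.

For $s'<s$, use the competitor $\bar u+(s'/s)(u_s-\bar u)$. Since $F'(u_s)^*\zeta_s=0$, we find that $h(s^2)-h(s'^2)=O((s-s')^2)$. Thus the left derivative of $h$ at $s^2$ is zero, and $h$ is constant on $[s^2,r^2]$. In other words,

$$\langle\zeta_s,F(u)\rangle\le\langle\zeta_s,F(u_s)\rangle\qquad\text{for all }u\in\bar u+rB.$$

Letting $s\to0$, we get $\langle\bar\zeta,F(u)-F(\bar u)\rangle\le0$ on this ball. The same holds for $-\bar\zeta$, and (i) follows.

For the two remaining implications we need a lemma which does not use analyticity.

**Lemma 4.1.** *If statement* (iv) *holds, then for every $\zeta\in N$ all derivatives of $\langle\zeta,F(\cdot)\rangle$ of positive order vanish at $\bar u$.*

**Proof.** Translate the origins so that $\bar u=0$ and $F(0)=0$. Suppose that the assertion fails. Let $d\ge2$ be the least order for which it fails for some element $\bar\zeta$ of $N$, and put

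$$P(v):=\frac1{d!}\bigl\langle\bar\zeta,F^{(d)}(0)[v,\dots,v]\bigr\rangle\not\equiv0.$$

Take the pairs $(u_r,\zeta_r)$ from Theorem 1.2, with $\zeta_r\to\bar\zeta$, and put $\varphi_r:=\langle\zeta_r,F(\cdot)\rangle$. For small $r$, statement (iv) allows us to apply Corollary 3.1 *with center $u_r$*. Therefore

$$\varphi_r'(u_r)=0,\qquad\varphi_r''(u_r)=0. \tag{4.1}$$

Write $\zeta_r=\sigma_r+\eta_r$, where $\sigma_r\in N$ and $\eta_r\in N^\perp$. Then $\sigma_r\to\bar\zeta$. By the choice of $d$, the derivatives of $\langle\sigma_r,F(\cdot)\rangle$ of orders less than $d$ vanish at zero. Since $F'(0)^*$ is injective on $N^\perp$, for small $r$ we have

$$|\eta_r|\le C\|F'(u_r)^*\eta_r\|_q=C\|F'(u_r)^*\sigma_r\|_q=O(r^{d-1}). \tag{4.2}$$

Put $\ell_r(u):=\langle\eta_r,F'(0)u\rangle$. Taylor's formula and (4.2) give, uniformly for $\|u\|\le r$,

$$\begin{aligned}
\varphi_r(u)&=\ell_r(u)+P(u)+o(r^d),\\
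\varphi_r'(u)u&=\ell_r(u)+d\,P(u)+o(r^d),\\
\varphi_r''(u)[u,u]&=d(d-1)P(u)+o(r^d).
\end{aligned}$$

By (4.1), the last two relations imply that $P(u_r)$ and $\ell_r(u_r)$ are $o(r^d)$. Hence

$$\max_{rB}\varphi_r=\varphi_r(u_r)=o(r^d).$$

Choose a sequence $r\to0$ along which $r^{1-d}\eta_r$ tends to some $\eta$. Dividing the first relation by $r^d$, we obtain

$$\langle\eta,F'(0)v\rangle+P(v)\le0\qquad\text{for all }v\in B.$$

The left-hand side has a maximum at $v=0$, so its linear part vanishes and $P\le0$. Repeating the argument for $-\bar\zeta$ gives $P\ge0$. This contradicts $P\not\equiv0$. $\square$

**(iv) $\Rightarrow$ (i) for analytic systems.** By Lemma 4.1 and the analyticity of $F$, the function $\langle\zeta,F(\cdot)\rangle$ is constant near $\bar u$ for every $\zeta\in N$.

**(ii) $\Rightarrow$ (i).** If $F'(\bar u)=0$, then $G(t,x_{\bar u}(t))\equiv0$ by (b). All controls then produce the same trajectory, and (i) holds. So let $F'(\bar u)\ne0$. We show that (ii) implies a doubling inequality, which will replace analyticity.

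Choose $\lambda\in\mathbb R^n$ such that $\xi:=F'(\bar u)^*\lambda$ has norm one, and choose $\nu\in B$ with $\langle\xi,\nu\rangle=1$. Put $\delta:=(p-1)/64$. By (2.1),

$$v\in B,\quad\langle\xi,v\rangle\ge1-4\delta\qquad\Longrightarrow\qquad\|v-\nu\|\le\tfrac12. \tag{4.3}$$

Decrease $\varepsilon$ so that $\|F'(u)^*\lambda-\xi\|_q\le\delta$ on $\bar u+\varepsilon B$. For any ball $c+rB$ in this neighborhood,

$$\bigl|\langle\lambda,F(c+rv)-F(c)\rangle-r\langle\xi,v\rangle\bigr|\le\delta r\qquad\text{for all }v\in B. \tag{4.4}$$

Let $u\in c+rB$. By the convexity of $S_r(c)$, there is $v\in B$ such that

$$F(c+rv)=(1-\delta)F(c+r\nu)+\delta F(u).$$

Applying (4.4) to all three points, we get

$$\langle\xi,v\rangle\ge(1-\delta)^2-\delta(1+\delta)-\delta=1-4\delta.$$

In view of (4.3), the set $S_{r/2}(c+r\nu)$ contains a translate of $\delta S_r(c)$. Replacing $\lambda$ by $-\lambda$ shows that $S_{r/2}(c-r\nu)$ does too.

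Let $r\le2\varepsilon/3$. Apply the first of these inclusions to the ball $\bar u+rB$, and the second to the ball $\bar u+r\nu+(r/2)B$. We find that a translate of $\delta^2S_r(\bar u)$ is contained in

$$S_{r/4}(\bar u+r\nu/2)\subset S_{3r/4}(\bar u).$$

Consequently, for any $\zeta$, the oscillation $\omega(r)$ of $\langle\zeta,F(\cdot)\rangle$ on $\bar u+rB$ satisfies

$$\omega(r)\le\delta^{-2}\omega(3r/4). \tag{4.5}$$

If $\zeta\in N$, Lemma 4.1 gives $\omega(s)=O(s^k)$ as $s\to0$ for every $k$. Choose $k$ with $(3/4)^k<\delta^2$. Iterating (4.5), we obtain

$$\omega(r)\le\delta^{-2j}\omega\bigl((3/4)^jr\bigr)\to0\qquad\text{as }j\to\infty.$$

So $\omega(r)=0$, and (i) holds. This completes the proof of Theorem 1.1. $\square$

The theorem has a global consequence for the constant rank assumption mentioned in the Introduction.

**Corollary 4.1.** *Under Assumption* 1.1, *statement* (ii) *holds at every control if and only if $F$ is a submersion of $\mathbb U$ onto a relatively open subset of an affine subspace of $\mathbb R^n$.*

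**Proof.** If (i) holds at $\bar u$, then for nearby $u$ the space $F'(u)\mathbb U$ is contained in $F'(\bar u)\mathbb U$ and has at least the same dimension. Thus, if (i) holds everywhere, the affine space $F(u)+F'(u)\mathbb U$ is locally constant, and hence independent of $u$. The converse follows from (i) $\Rightarrow$ (ii). $\square$

## 5. CONVEX REACHABLE SETS AROUND A SINGULAR CONTROL

**5.1. One center is not enough.** The situation described in Theorem 1.2 can occur with reachable sets of full dimension.

**Proposition 5.1.** *For $p=2$ there is a $C^\infty$ system* (1.1) *with $n=2$ and $m=1$ such that the zero control is singular and $S_r(0)$ is a solid ellipse for every $r>0$.*

**Proof.** Let $T=4$ and $x_0=0$, and consider

$$\dot x_1=b(t)u,\qquad\dot x_2=a(t)x_1^3.$$

Here $b$ is a smooth function supported in $(0,1)\cup(2,3)$, and $a$ is a smooth function supported in $(1,2)\cup(3,4)$. We normalize them by

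$$\int_0^1b^2\,dt=\frac13,\qquad\int_2^3b^2\,dt=1,\qquad\int_1^2a\,dt=8,\qquad\int_3^4a\,dt=1.$$

With $w=x_1(1)$ and $y=x_1(4)$, we have $F(u)=(y,\,8w^3+y^3)$. So $F'(0)$ has rank one. As $u$ runs over $rB$, the pair $(w,y)$ runs over the ellipse

$$Q(w,y):=3w^2+(y-w)^2\le r^2.$$

Now observe that

$$8w^3+y^3=(2w+y)\,Q(w,y).$$

For fixed $y$, the admissible values of $w$ form an interval at whose ends $Q=r^2$. The functions $8w^3+y^3$ and $r^2(2w+y)$ increase in $w$ and agree at these ends, so they have the same range. Therefore $S_r(0)$ is the image of the ellipse under the invertible linear mapping $(w,y)\mapsto(y,\,r^2(2w+y))$. $\square$

The singular controls required by Theorem 1.2 are those with $w=0$ and $y=\pm r$.

**Remark 5.1.** The example can be made autonomous. Extend $a$ and $b$ by zero, and for small $|x_1|$ put

$$\dot x_1=b(x_2)u,\qquad\dot x_2=\bigl(1-a(x_2)x_1^3\bigr)^{-1}.$$

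Use $x_2$ as the independent variable. For $T=5$ and small $r$, one obtains the same ellipses translated by $(0,5)$.

**5.2. Pointwise constraints.** Theorem 1.2 does not extend to $p=\infty$, even for polynomial systems at an equilibrium.

**Proposition 5.2.** *For $T\ge\ln24$ and every $r>0$, the reachable set of the system*

$$\dot x_1=-x_1+u,\qquad\dot x_2=x_1^3,\qquad x(0)=0,\qquad|u(t)|\le r,$$

*is convex. The only singular control is $u=0$, and it leads to an interior point.*

**Proof.** The adjoint equations are $\dot\psi_1=\psi_1-3\psi_2x_1^2$ and $\dot\psi_2=0$. They have a nonzero solution with $\psi_1\equiv0$ exactly when $x_1\equiv0$, that is, when $u=0$.

By homogeneity we can take $r=1$. Put $\tau=e^t$, $D=e^T$, and $Y=\tau x_1$. Then

$$\frac{dY}{d\tau}=u,\qquad Y(1)=0,\qquad x_2(T)=\int_1^DY^3\tau^{-4}\,d\tau.$$

Fix $Y(D)=y$, where $|y|\le D-1$. The largest admissible function $Y$ is $\min\{\tau-1,\,2\sigma-1-\tau\}$, where $\sigma=(y+D+1)/2\in[1,D]$. So $x_2(T)$ runs over the interval $[-H(-y),H(y)]$, where

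$$H(y)=\int_1^\sigma(\tau-1)^3\tau^{-4}\,d\tau+\int_\sigma^D(2\sigma-1-\tau)^3\tau^{-4}\,d\tau.$$

Since $H(0)>0$, the origin is an interior point. Differentiating twice, we find

$$H''(y)=-\tfrac32(\sigma-1)^2\sigma^{-4}+6\int_\sigma^D(2\sigma-1-\tau)\tau^{-4}\,d\tau.$$

With $s=\sigma/D\in(0,1]$, this becomes

$$2\sigma^4H''(y)=-\tfrac23\sigma^2-\tfrac13(\sigma-3)^2+\sigma^2(6s^2-8s^3)+4\sigma s^3\le\sigma^2\Bigl(-\frac23+\frac12+\frac4D\Bigr).$$

For $D\ge24$ the function $H$ is therefore concave, and the reachable set is convex. $\square$

**Remark 5.2.** We finally check the assertion about (1.2). A quadratic problem with one ball constraint has no duality gap (see [14]). Hence the maximum of a quadratic function over a disk with fixed center is a concave nondecreasing function of the squared radius.

The section of a ball at a given $x_1$ is such a disk, and its squared radius is concave in $x_1$. It follows that the image of the ball is the region between the graph of a convex function and the graph of a concave function lying above it. So the image is convex, and Theorem 1.1 fails for general polynomial mappings.
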